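# Bursts in the Tails Slow Down Normal-Mixture Prediction Regions for Time-Series Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Conformalized Density Regions (SCDR) fit a normal mixture to a time series by maximum likelihood and then adjust the cutoff of the resulting highest density regions. The fit has been stated to converge at a nearly parametric rate when the $\beta$-mixing coefficients decay like $j^{-\zeta}$ with $\zeta>2$. Such series can produce their rare values in bursts. We ask whether a burst far out in the tails can disturb the prediction regions at ordinary feature values.

We show that it can. The worst-case rate exponent of the conditional coverage error is exactly $\zeta/(2\zeta+2)$, which is below $1/2$ for every $\zeta$. The lower bound holds for a series whose consecutive pairs are exactly normal, and it persists when the cutoff multiplier is chosen by an oracle. The cause is that moving a mass $w$ can move the maximum likelihood mixture by nearly $\sqrt w$ at the center of the distribution. A minimum distance fit of the same model retains the nearly parametric rate for every $\zeta>1$.

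## 1 Introduction

Let $Y_t$ be a real-valued time series with features $X_t\in\mathbb R^p$, which may be lagged responses or external predictors. Suppose that $W_t=(Y_t,X_t)$ has been observed for $t=1,\dots,n$. We would like a prediction region $C(x)$ with

$$\mathbb P(Y\in C(x)\mid X=x)=1-\alpha \tag{1}$$

at every feature value $x$. The smallest such region is an upper level set of the conditional density.

The SCDR method of Sampson and Chan (2026) estimates this set in three steps. It fits a normal mixture to the $W_t$, computes the highest density regions of the fitted conditional density, and multiplies their cutoff by a conformal adjustment learned from past scores. This paper concerns how quickly such regions approach (1).

### 1.1 Motivation and Preview

With independent data, the normal-mixture maximum likelihood estimator (MLE) converges at the rate $n^{-1/2}$ up to logarithms. Sampson and Chan (2026, Theorems 5 and 6) state the same rate for the fitted conditional density when $\beta(j)\le\beta_0j^{-\zeta}$ and $\zeta>2$.

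This mixing condition allows a burst of about $n^{1/(\zeta+1)}$ unusual observations in a sample of size $n$. The burst makes up a fraction

$$w=n^{-\zeta/(\zeta+1)}$$

of the data, which is much less than $n^{-1/2}$. One would expect a flexible mixture to give the burst a few components of total weight $w$ and leave the center alone.

We show that the MLE can instead respond with an oscillation of amplitude nearly $\sqrt w$ that runs through the center. The oscillation changes sign as the feature varies, so no common multiplier removes it. We also show that, up to logarithms, nothing worse than $\sqrt w$ can happen.

### 1.2 Related Work

For independent data, nearly parametric rates for normal mixtures are due to Ghosal and van der Vaart (2001), Zhang (2009), and Saha and Guntuboyina (2020). Zhang and Volgushev (2026) obtain the parametric rate at finite mixtures. Our upper bound combines the covering argument of Zhang (2009) with standard blocking (Berbee, 1979; Yu, 1994).

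For dependent data, Chen and Shen (1998) give a general theorem on sieve estimators, which Sampson and Chan apply. Deb and Mukherjee (2024) treat empirical risk minimization under polynomial mixing, and their localized bounds assume $\rho$-mixing as well as $\beta$-mixing. It is classical that long stays in rare states can spoil averages of unbounded functions (Doukhan, Massart and Rio, 1994), and our series use this device. What is new here is that the damage reaches the center of a nonparametric fit.

Maximum likelihood is known to be sensitive to misspecification (Birgé, 2006). Jung and Gao (2026) study normal mixtures under Huber contamination and conjecture that the MLE depends poorly on the contamination level. Theorem 4 below is a result of this kind in a different setting. Its proof uses the gradient condition of Lindsay (1983) and an argument for misspecified convex models in the spirit of Patilea (2001).

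Ohn (2026) shows that a single conformal threshold removes only the average over $x$ of the first-order coverage error of a highest density set. Lemma 3 is an elementary version of that expansion for the multiplicative adjustment.

## 2 Methodology

Put $d=p+1$ and fix $0<\underline\lambda<\overline\lambda<\infty$. Let $\mathcal F_n$ be the class of normal mixtures on $\mathbb R^d$ with at most $k_n$ components, means of norm at most $a_n$, and covariance eigenvalues in $[\underline\lambda,\overline\lambda]$. We allow $a_n=\infty$, and $k_n=\infty$ stands for an arbitrary mixing distribution.

Write $\sigma^2=\underline\lambda$, and let $\mathcal M$ be the class of all location mixtures of $\mathcal N(\mu,\sigma^2I_d)$. Then $\mathcal F_n\subseteq\mathcal M$, with equality when $a_n=k_n=\infty$.

For $f\in\mathcal M$, let $c_f(x)$ be the cutoff whose upper level set has mass $1-\alpha$ under $f(\cdot\mid x)$. With multiplier $q\ge0$, the SCDR region is

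$$C_{f,q}(x)=\{y:f(y\mid x)>q\,c_f(x)\}.$$

Let $f_0$ be the stationary density of $W_t$. Holding the fitted region fixed, we measure its conditional coverage error by

$$\Delta(f,q)=\int\Big|\int_{C_{f,q}(x)}f_0(y\mid x)\,dy-(1-\alpha)\Big|\,f_0(x)\,dx.$$

At $q=1$, the error at $x$ is at most the total variation distance between the two conditional laws. Hence

$$\Delta(f,1)\le\|f-f_0\|_1. \tag{2}$$

The regions are nested in $q$, so a multiplier whose marginal coverage is within $\eta$ of $1-\alpha$ satisfies $\Delta(f,q)\le2\Delta(f,1)+\eta$. We therefore state upper bounds for $q=1$ and lower bounds for the best $q$.

We compare two fits. The MLE $\hat f_n$ is any member of $\mathcal F_n$ that maximizes $\sum_t\log f(W_t)$ to within $1$. The minimum distance fit $\tilde f_n$ is any member of $\mathcal F_n$ that minimizes, to within $1/n$,

$$\int_{\|\omega\|\le\Omega_n}\Big|\varphi_f(\omega)-\frac1n\sum_{t=1}^ne^{i\omega^\top W_t}\Big|^2d\omega,\qquad \Omega_n^2=\frac{2\log n}{\sigma^2},$$

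where $\varphi_f$ is the characteristic function of $f$.

## 3 Theoretical Results

All proofs are in Appendix A. The level $\alpha\in(0,1)$ is fixed throughout.

### 3.1 Coverage Results

**Assumption 1.** The sequence $(W_t)$ is stationary, and $f_0$ is a normal mixture with bounded means and covariance eigenvalues in $[\underline\lambda,\overline\lambda]$.

**Assumption 2.** The $\beta$-mixing coefficients of $(W_t)$ satisfy $\beta(j)\le\beta_0j^{-\zeta}$ for some $\beta_0,\zeta>0$.

**Assumption 3.** We have $a_n\ge3\sqrt{\log n}$ and $k_n\ge K_0(\log n)^d$, where $K_0$ is a sufficiently large constant depending on $f_0$ and $\sigma$.

The first two assumptions are those of Sampson and Chan, who require $\zeta>2$. The third covers sieves of the sizes they propose, as well as the unrestricted MLE.

**Theorem 1.** *Under Assumptions 1–3,*

$$\Delta(\hat f_n,1)\le\|\hat f_n-f_0\|_1=O_p\big(n^{-\zeta/(2\zeta+2)}(\log n)^{(d+1)/2}\big).$$

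Our main result shows that this loss from dependence really occurs.

**Theorem 2.** *Let $p=1$, $\zeta>0$, $\overline\lambda\ge1$ and $\sigma\le\min\{1/6,\ 1/(3\zeta+3)\}$. Let Assumption 3 hold, and put*

$$\kappa=\frac{\zeta}{(2\zeta+2)(1-3\sigma)}.$$

*There is a series satisfying Assumptions 1 and 2 with $f_0=\mathcal N(0,I_2)$ such that, for infinitely many $n$, with probability at least $1/6$,*

$$\inf_{q\ge0}\Delta(\hat f_n,q)\ge n^{-\kappa}\quad\text{and}\quad\int_{-1}^1\!\int|\hat f_n(y\mid x)-f_0(y\mid x)|^2dy\,dx\ge n^{-2\kappa}. \tag{3}$$

*There is one such series with an external feature, and another with $X_t=Y_{t-1}$.*

The true variance here is one, so $\sigma$ is the smallest permitted component standard deviation relative to that of the data. For $\zeta=3$ and $\sigma=0.01$, the two theorems place the exponent between $0.375$ and $0.387$. They match as $\sigma\to0$, which after rescaling gives an exact statement about a single estimator.

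**Corollary 1.** *Let $p=1$, $\underline\lambda=1$ and $a_n=k_n=\infty$. Consider all series satisfying Assumption 1 for some $\overline\lambda$ and Assumption 2 with a given $\zeta$. The supremum of the numbers $\kappa'$ such that $\inf_q\Delta(\hat f_n,q)=O_p(n^{-\kappa'})$ for every such series equals $\zeta/(2\zeta+2)$.*

With an external feature, SCDR computes its multiplier from past scores without using the new feature. The infimum in (3) then includes the quantile random forest adjustment. With a lagged feature, it includes any multiplier common to all $x$, such as an empirical quantile of the scores.

When $\zeta>2$ and $\sigma<1/(3\zeta+3)$, we have $\kappa<1/2$. The second inequality in (3) then contradicts the rate in Theorems 5 and 6 of Sampson and Chan. Their proof bounds a moment of each log-likelihood ratio, whereas condition A.4 of Chen and Shen requires an envelope over a neighborhood. Their conclusion of uniform consistency is correct, and by Theorem 1 and Lemma 1(c) it holds under Assumption 3 for every $\zeta>0$.

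Changing the fitting criterion avoids the loss.

**Theorem 3.** *Under Assumptions 1–3 with $\zeta>1$,*

$$\Delta(\tilde f_n,1)\le\|\tilde f_n-f_0\|_1=O_p\big(n^{-1/2}(\log n)^{d/2}\big).$$

The Fourier argument behind Theorem 3 is standard; see Kim (2014) for independent data. Together with Theorem 2, it shows that maximum likelihood is suboptimal by a power of $n$ at every mixing exponent $\zeta>1$.

### 3.2 Density Sensitivity Results

Theorem 2 rests on a property of the MLE that can be stated without dependence.

**Theorem 4.** *Let $p=1$, $f_0=\mathcal N(0,I_2)$ and $\sigma\le1/6$, and let Assumption 3 hold. For all small $w>0$ there is a density $Q$ with $\|Q-f_0\|_1\le w$ such that, for independent observations from $Q$,*

$$\mathbb P\Big(\|\hat f_n-f_0\|_1\ge w^{1/(2-6\sigma)}\Big)\to1\qquad(n\to\infty).$$

*Moreover, $\sup|Q/f_0-1|\to0$ as $w\to0$.*

The last statement means that the sample contains no gross outliers.

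At a high level, the argument runs as follows. A mixture $f_1=f_0(1+v)$ is the population fit to $Q=f_1(1+r)$ if smoothing by the normal kernel annihilates $r$. The function $v$ must have low enough frequency to arise from a mixing distribution, and $r$ must have high enough frequency to be nearly annihilated. At amplitude $\delta$, these requirements meet at a single critical frequency.

A contour integral produces functions $v$ and $r$ on the two sides of that frequency which nearly cancel except far out in the tails. The density $Q$ then differs from $f_0$ by a mass of roughly $\delta^2$, although its fit differs from $f_0$ by roughly $\delta$. For Theorem 2, one burst supplies the difference $Q-f_0$.

## 4 Conclusion

Under polynomial mixing, prediction regions built from the normal-mixture MLE have worst-case coverage exponent $\zeta/(2\zeta+2)$. A common conformal multiplier does not improve it. For $\zeta>1$, a minimum distance fit of the same model has exponent $1/2$.

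Two questions remain. The first is the exact exponent at a fixed ratio $\overline\lambda/\underline\lambda$, where our bounds differ by the factor $1-3\sigma$ and the lower bound requires $\sigma$ to be small. The second is the size of the effect in moderate samples. The constants in our construction are large, and the results are asymptotic.

## References

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Chen, X. and Shen, X. (1998). Sieve extremum estimates for weakly dependent data. *Econometrica* 66.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30.

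Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* 20.

Lindsay, B. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.

Patilea, V. (2001). Convex models, MLE and misspecification. *Ann. Statist.* 29.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48.

Sampson, M. and Chan, K.-S. (2026). Conformal prediction with time-series data via sequential conformalized density regions. arXiv:2604.07325.

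Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* 19.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

## Appendix A: Proofs for Section 3

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or on the parameters $m$ and $\ell$ introduced below. We write $D_n$ for the centered ball of radius $K\sqrt{\log n}$, where $K$ is fixed.

### A.1 Upper Bounds

**Lemma 1.** *Fix $K'>0$. For large $n$ the following hold.*

*(a) In the supremum norm on $D_n$, the class $\mathcal M$ can be covered by $\exp\{C(\log n)^{d+1}\}$ sets of diameter $n^{-K'}$.*

*(b) A normal mixture with covariance eigenvalues at least $\sigma^2$ is within $n^{-K'}$ on $D_n$ of a mixture of at most $C(\log n)^d$ of its components.*

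*(c) For $f,f'\in\mathcal M$,*

$$\|f-f'\|_\infty+\|\nabla(f-f')\|_\infty\le C(\log n)^{(d+1)/2}\big(\|f-f'\|_1+1/n\big).$$

*Proof.* Each $f\in\mathcal M$ is entire, with $|f(z)|\le C\exp(\|\operatorname{Im}z\|^2/2\sigma^2)$. Rescale $D_n$ to the unit ball. Cauchy's estimates on the polydisc of radius $2$ bound each Taylor coefficient of degree $j$ by $n^C2^{-j}$. Truncation at a degree of order $\log n$ therefore has error at most $n^{-K'}/4$ and leaves $O((\log n)^d)$ coefficients.

Rounding these coefficients gives (a). The coefficient vector of a mixture is the average of those of its components, so Carathéodory's theorem gives (b).

For (c), use Fourier inversion. Bound $|\varphi_f-\varphi_{f'}|$ by $\|f-f'\|_1$ for $\|\omega\|\le\Omega_n$, and by $2e^{-\sigma^2\|\omega\|^2/2}$ elsewhere. ∎

**Lemma 2.** *Let $f_1\in\mathcal M$ satisfy $f_1\ge n^{-K'}$ on $D_n$. Let $\eta\in[0,1]$, and let $Q\ge f_1/2$ be a density with*

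$$\int(f/f_1)\,Q\le1+\eta\quad\text{for all }f\in\mathcal M.$$

*Suppose that $W_1,\dots,W_n$ can be split into $M$ groups, each consisting of mutually independent variables, and that the average $\bar Q$ of their densities is at most $(1+\eta)Q$. Then, outside an event of probability at most $1/n$, the following holds. If all $W_t$ lie in $D_n$, every $f\in\mathcal M$ with $\sum_t\log(f/f_1)(W_t)\ge-2$ satisfies*

$$\|f-f_1\|_1^2\le C\{\eta+M(\log n)^{d+1}/n\}.$$

*Proof.* Call $f\in\mathcal M$ distant if $\|f-f_1\|_1\ge u$. For such $f$ we have $\int(\sqrt f-\sqrt{f_1})^2\ge u^2/4$, so

$$2\int\sqrt{f/f_1}\,Q=1+\int(f/f_1)\,Q-\int\big(\sqrt{f/f_1}-1\big)^2Q\le2+\eta-u^2/8.$$

By Lemma 1(a), there are $\exp\{C(\log n)^{d+1}\}$ distant densities $f'$ such that every distant $f$ is within $n^{-K'-2}$ of one of them on $D_n$. For that $f'$, put $S=\sqrt{f'/f_1}+1/n$. Then $\sqrt{f/f_1}\le S$ on $D_n$, and $\int S\bar Q\le1+2\eta+1/n-u^2/16$.

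Apply Hölder's inequality across groups, independence within groups, and the inequality of arithmetic and geometric means. This gives

$$\mathbb E\prod_tS(W_t)^{1/M}\le\prod_t\{\mathbb ES(W_t)\}^{1/M}\le\exp\Big\{\frac nM\Big(2\eta+\frac1n-\frac{u^2}{16}\Big)\Big\}.$$

A distant $f$ with log-likelihood ratio at least $-2$ forces $\prod_tS(W_t)^{1/M}\ge e^{-1}$. Take $u^2$ to be a large multiple of $\eta+M(\log n)^{d+1}/n$. Markov's inequality and a union bound finish the proof. ∎

**Proof of Theorem 1.** The density $f_0$ has Gaussian upper and lower bounds. Choose $K$ and $K'$ so that $\int_{D_n^c}f_0\le n^{-2}$ and $f_0\ge n^{-K'}$ on $D_n$. By Lemma 1(b), some $f^*\in\mathcal F_n$ satisfies $|f^*-f_0|\le n^{-2}f_0$ on $D_n$. With probability at least $1-1/n$ all the data lie in $D_n$, and then $\sum_t\log(\hat f_n/f_0)(W_t)\ge-2$.

Cut the sample into blocks of length $L=\lceil An^{1/(\zeta+1)}\rceil$. Berbee's coupling replaces each block by one with the same law, changing it with probability at most $\beta(L)$, so that the odd blocks are mutually independent and so are the even blocks. For large $n$, the probability of any change is at most $2\beta_0A^{-\zeta-1}$.

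Apply Lemma 2 to the new sample with $Q=f_1=f_0$ and $\eta=0$, using the residue classes modulo $M=2L$ as groups. Since $A$ is arbitrary, the result follows from (2). ∎

**Proof of Theorem 3.** The covariance of two real variables bounded by one and separated by $j$ steps is at most $4\beta(j)$. Since $\sum_j\beta(j)<\infty$, the empirical characteristic function has mean squared error at most $C/n$ at every frequency.

The density $f^*$ above satisfies $\|f^*-f_0\|_1=2\int(f_0-f^*)_+\le4n^{-2}$. Comparing the criterion at $\tilde f_n$ and at $f^*$ gives

$$\int_{\|\omega\|\le\Omega_n}|\varphi_{\tilde f_n}-\varphi_{f_0}|^2=O_p\big((\log n)^{d/2}/n\big).$$

The remaining frequencies contribute $O(1/n)$. By Plancherel's theorem, $\|\tilde f_n-f_0\|_2^2=O_p((\log n)^{d/2}/n)$. Finally,

$$\|\tilde f_n-f_0\|_1=2\int(f_0-\tilde f_n)_+\le2|D_n|^{1/2}\|\tilde f_n-f_0\|_2+2n^{-2}.\qquad∎$$

### A.2 A Small Perturbation with a Distant Fit

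From now on $d=2$, $\sigma\le1/6$ and $f_0(y,x)=\phi(y)\phi(x)$, where $\phi$ is the standard normal density. Put $\tau=\sqrt{1-\sigma^2}$ and

$$Th(y)=\int h(\tau y+\sigma u)\phi(u)\,du.$$

The operator $T$ preserves integrals against $\phi$. If $U$ has density $h\phi$ and $U'$ is an independent standard normal, then $\tau U+\sigma U'$ has density $(Th)\phi$.

Define $b>0$ by $\cosh2b=\tau^{-2}$. Then $\sinh b=\sigma/(\sqrt2\tau)$, so $b<3\sigma/4\le1/8$. For a large parameter $m$, put

$$\delta=e^{-bm},\qquad\epsilon=e^{-\sqrt m},\qquad s_0^2=\tfrac12\tanh2b,\qquad s_1^2=\tanh b.$$

Let $\chi_0(y)=e^{-y^2/2}-2^{-1/2}$ and $\chi=T\chi_0$. Both functions are bounded by one, even, strictly decreasing in $|y|$, and of mean zero under $\phi$.

**Proposition 1.** *For large $m$ there are functions $g$ and $v=Tg$, and a density $Q$ with $Q(y,x)=Q(x,y)$, such that*

$$f_1(y,x)=f_0(y,x)\{1+\chi(y)v(x)+\chi(x)v(y)\}$$

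*belongs to $\mathcal M$ and the following hold.*

1. *$\|g\|_\infty\le C\epsilon$, $\int g\phi=0$ and $\|f_1-f_0\|_1\le C\delta^{1-b}$.*
2. *Uniformly on compact sets, $v(x)=\delta\sqrt{\pi/m}\,\{e^{x^2/4}\cos(\sqrt m\,x/s_1)+o(1)\}$.*
3. *$\sup|Q/f_0-1|\le C\epsilon$ and $\|Q-f_0\|_1\le\delta^{2-8b-o(1)}$.*
4. *$\int(f/f_1)\,Q\le1+C\epsilon\delta^2$ for all $f\in\mathcal M$.*

*Proof.* **Step 1: Gaussian identities.** For $A>0$ and complex $B$, the operator $T$ maps $\exp(-Ax^2/2+Bx)$ to

$$(1+A\sigma^2)^{-1/2}\exp\Big\{\frac{-A\tau^2y^2/2+B\tau y+B^2\sigma^2/2}{1+A\sigma^2}\Big\}.$$

For $A=\coth2b$ we have $1+A\sigma^2=e^b/\cosh b$. For $A=(\coth b-1)/2$ we have $1+A\sigma^2=\tau^2e^b\cosh b$. Also $s_0=\tau s_1\cosh b$. With $\Psi(t,z)=\exp(-t^2/4+zt-z^2/2)$, these two cases read

$$\begin{aligned}T[\Psi(x/s_0,z)](y)&=c_1e^{y^2/4}\Psi(y/s_1,e^{-b}z),\\T[e^{y^2/4}\Psi(y/s_1,z)](x)&=c_2e^{x^2/2}\Psi(x/s_0,e^{-b}z),\end{aligned}\tag{4}$$

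where $c_1,c_2>0$ depend only on $b$. These are forms of Mehler's formula.

Choose $\theta_0\in(0,\pi/2)$ with $\sin^2\theta_0=1-4b$. Let $\xi=s+i\theta$ range over the rectangle $|s|\le b$, $|\theta|\le\theta_0$, and define

$$E(t,\xi)=\Psi(t,i\sqrt m\,e^\xi)\,e^{-m/2-m\xi},\qquad B_\xi(y)=\delta e^{y^2/4}E(y/s_1,\xi).$$

By (4),

$$B_\xi=c_1^{-1}T[E(\cdot/s_0,\xi+b)],\qquad TB_\xi(x)=c_2\delta^2e^{x^2/2}E(x/s_0,\xi-b).\tag{5}$$

With $J(s)=(e^{2s}-1)/2-s$, we have

$$|E(t,\xi)|=\exp\{-(t+2\sqrt m\,e^s\sin\theta)^2/4+mJ(s)\}.\tag{6}$$

Write $\|\cdot\|_{k,\phi}$ for the norm of $L^k(\phi)$. Completing the square in (6) gives, for $k=1,2,\infty$,

$$\|B_\xi\|_{k,\phi}\le C\exp\big[m\{-b+J(s)+\tfrac12(\lambda_k-1)e^{2s}\sin^2\theta\}\big],\tag{7}$$

where $\lambda_1=e^{-2b}$, $\lambda_2=1$ and $\lambda_\infty=e^{2b}$.

**Step 2: the contour integral.** The entire function

$$F(\xi)=\exp\big[\sqrt m\{\cos(\pi\xi/2b)-1\}\big]$$

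has $F(0)=1$. Its modulus equals $\epsilon$ on the vertical sides $s=\pm b$ and is at most $e^{C\sqrt m}=\delta^{-o(1)}$ on the rectangle. Put

$$I_s(y)=\operatorname{Re}\int_{-\theta_0}^{\theta_0}F(s+i\theta)B_{s+i\theta}(y)\,d\theta,\qquad v_0=I_{-b},\qquad r=-I_b.$$

By (5) and (6), $v_0=Tg_0$ with $\|g_0\|_\infty\le C\epsilon$.

For $k=\infty$ and $s=b$, the braces in (7) are at most

$$\tfrac12\{(1-4b)e^{4b}+4be^{2b}-1-4b\}=\tfrac12\sum_{j\ge2}\{j2^{j+1}-(j-1)4^j\}\frac{b^j}{j!}\le0.$$

Hence $\|r\|_\infty\le C\epsilon$. Since $J(-b)\le b^2$ and $J(b)\le2b^2$, the case $k=2$ gives

$$\|v_0\|_{2,\phi}\le C\delta^{1-b},\qquad\|r\|_{2,\phi}\le C\delta^{1-2b}.\tag{8}$$

By Cauchy's theorem, $v_0+r$ is a sum of integrals along the horizontal sides $\theta=\pm\theta_0$. There, for $k=1$, the braces in (7) equal

$$-b-s-\tfrac12+\tfrac12e^{2s}\{4b+(1-4b)e^{-2b}\}.$$

This expression is convex in $s$. At $s=-b$ it is at most $-2b+8b^2$, because $e^{-u}\le1-u+u^2/2$ for $u\ge0$. At $s=b$ it equals $-2b+2b(e^{2b}-1)\le-2b+8b^2$. Therefore

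$$\|v_0+r\|_{1,\phi}\le\delta^{2-8b-o(1)}.\tag{9}$$

**Step 3: an envelope for $Tr$.** With $a=a(\theta)=-\sqrt m\sin\theta$, define the positive function

$$\rho(y)=\epsilon\delta^2\int_{-\theta_0}^{\theta_0}e^{y^2/4}\Psi(y/s_1,e^ba)\,e^{-a^2/2}\,d\theta.$$

By (4)–(6),

$$|Tr(x)|\le c_2\epsilon\delta^2e^{x^2/2}\int_{-\theta_0}^{\theta_0}e^{-(x/s_0-2a)^2/4}\,d\theta=T\rho(x).\tag{10}$$

Integrating gives $\int\rho\phi=\int(T\rho)\phi\le C\epsilon\delta^2$.

The integrand defining $\rho$ has maximum $\exp\{a^2(e^{4b}-1)/2\}$ over $y$. This is at most $\delta^{-2}$, because $a^2\le m(1-4b)$ and $(1-4b)e^{4b}\le1$. Thus $\|\rho\|_\infty\le C\epsilon$.

By (9) and (10), the mean $\bar v=\int v_0\phi=\int g_0\phi$ satisfies $|\bar v|\le\delta^{2-8b-o(1)}$. Put $g=g_0-\bar v$ and $v=v_0-\bar v$. Then (8) and (9) also hold for $v$, and statement 1 follows.

**Step 4: the center.** Let $x$ range over a compact set, and put $t=x/s_1$. On the horizontal sides, (6) gives

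$$|F(\xi)B_\xi(x)|\le\delta\exp\big[m\{J(s)-(1-4b)e^{2s}\}+C\sqrt m\big]\le\delta e^{-3m/8+C\sqrt m}.$$

Since also $2-8b>1$, Cauchy's theorem yields $v(x)=I_0(x)+o(\delta/\sqrt m)$.

In $I_0$, substitute $\theta=u/\sqrt m$. Locally uniformly in $(t,u)$,

$$e^{-i\sqrt m\,t}F(i\theta)E(t,i\theta)\to e^{-(u+t/2)^2}.$$

For $|\theta|\le\theta_0$ we have $|F(i\theta)|\le e^{Cu^2/\sqrt m}$ and, by (6), $|E(t,i\theta)|\le Ce^{-2u^2/\pi^2}$. Dominated convergence proves statement 2.

**Step 5: the density $Q$.** The density $f_1$ is the mixture of $\mathcal N(\tau U,\sigma^2I_2)$ in which $U$ has density

$$f_0(y,x)\{1+\chi_0(y)g(x)+\chi_0(x)g(y)\}.\tag{11}$$

For large $m$ this lies between $0$ and $2f_0$, so $f_1\in\mathcal M$. Put $V=f_1/f_0-1$ and

$$R(y,x)=\chi(y)r(x)+\chi(x)r(y)-\rho(x)-\rho(y).$$

By (10), the integral of $R$ against $\mathcal N(\tau(y,x),\sigma^2I_2)$ lies in $[-2T\rho(x)-2T\rho(y),\,0]$. Hence $\int fR\le0$ for every $f\in\mathcal M$. By (11), the constant $Z=\int f_1(1+R)$ lies in $[1-C\epsilon\delta^2,1]$.

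Define $Q=f_1(1+R)/Z$. It is a symmetric density, and $\int(f/f_1)Q\le1/Z$, which is statement 4. Finally,

$$Q/f_0-1=V+R+VR+O(\epsilon\delta^2).$$

Both $V$ and $R$ are uniformly $O(\epsilon)$. By (9), $\int|V+R|f_0\le\delta^{2-8b-o(1)}$. By (8) and the Cauchy–Schwarz inequality, $\int|VR|f_0\le C\delta^{2-3b}$. In both bounds the terms involving $\rho$ contribute $O(\epsilon\delta^2)$. This proves statement 3. ∎

### A.3 From the Fitted Density to Coverage

Define $z_\alpha>0$ by $\int_{-z_\alpha}^{z_\alpha}\phi=1-\alpha$.

**Lemma 3.** *Let $\phi+\psi$ be a continuously differentiable density with $\|\psi\|_\infty+\|\psi'\|_\infty\le\eta$, and let $\hat c$ be its $1-\alpha$ cutoff. For small $\eta$ and $|q-1|$,*

$$\int_{\{\phi+\psi>q\hat c\}}\phi-(1-\alpha)=-\int_{-z_\alpha}^{z_\alpha}\psi-\frac{2\phi(z_\alpha)}{z_\alpha}(q-1)+O\big(\eta^2+(q-1)^2\big).$$

*Proof.* Put $c_0=\phi(z_\alpha)$. For $c$ near $c_0$, the set $\{\phi+\psi>c\}$ is an interval whose endpoints are $\pm z_\alpha+O(\eta+|c-c_0|)$. By the implicit function theorem, its masses under $\phi$ and under $\phi+\psi$ both have derivative $-2/z_\alpha+O(\eta+|c-c_0|)$ in $c$.

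It follows that $\hat c=c_0+O(\eta)$. The mass under $\phi$ at $c=\hat c$ is therefore $1-\alpha-\int_{-z_\alpha}^{z_\alpha}\psi+O(\eta^2)$. Integrate the derivative from $\hat c$ to $q\hat c$. ∎

**Lemma 4.** *Fix $C_0$. For large $m$, every $f\in\mathcal M$ with $\|f-f_1\|_1\le C_0\epsilon^{1/2}\delta$ satisfies*

$$\inf_{q\ge0}\Delta(f,q)\ge\frac{c\delta}{\sqrt m},\qquad\int_{-1}^1\!\int|f(y\mid x)-\phi(y)|^2dy\,dx\ge\frac{c\delta^2}m.$$

*Proof.* Let $|x|\le1$ and $\psi_x=f(\cdot\mid x)-\phi$. The $x$-marginal of $f_1$ is $\phi$. Apply Lemma 1(c), with $\lceil\delta^{-2}\rceil$ in place of $n$, to the joint densities and to their $x$-marginals. Uniformly in $x$ and $y$,

$$\psi_x(y)=\phi(y)\{\chi(y)v(x)+\chi(x)v(y)\}+o(\delta/\sqrt m).$$

Since $\|f-f_0\|_1\le C\delta^{1-b}$, the same lemma gives $\|\psi_x\|_\infty+\|\psi_x'\|_\infty\le\eta$ with $\eta=\delta^{3/4}$.

Statement 2 and the Riemann–Lebesgue lemma give $\int_{-z_\alpha}^{z_\alpha}v\phi=o(\delta/\sqrt m)$. The shape of $\chi$ gives $A_\alpha:=\int_{-z_\alpha}^{z_\alpha}\chi\phi>0$. Thus

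$$\int_{-z_\alpha}^{z_\alpha}\psi_x=A_\alpha v(x)+o(\delta/\sqrt m).\tag{12}$$

By statement 2, this exceeds $c\delta/\sqrt m$ on a subset of $[-1,1]$ of length at least $1/2$, and is below $-c\delta/\sqrt m$ on another such subset. The second claim follows from the Cauchy–Schwarz inequality.

Choose a constant $C_1$ with $2C_1\phi(z_\alpha)/z_\alpha\ge2z_\alpha+2$, and suppose that $|q-1|\le C_1\eta$. By Lemma 3, the coverage error at $x$ is the negative of (12), plus a term not depending on $x$, plus $O(\delta^{3/2})$. Its absolute value is therefore at least $c\delta/\sqrt m$ on one of the two subsets.

At $q=1\pm C_1\eta$, the error has sign $\mp$ and absolute value at least $\eta$ for every $|x|\le1$. Coverage is monotone in $q$, so this bound extends to all $|q-1|>C_1\eta$. ∎

We next check that the MLE competes with $f_1$. Take $K=2$, so that $\int_{D_n^c}f_0=n^{-2}$ and $f_1\ge n^{-2}/(4\pi)$ on $D_n$. By (11), the mixing distribution of $f_1$ puts mass at most $2n^{-9/2}$ on means of norm above $3\sqrt{\log n}$. Delete this mass, renormalize, and apply Lemma 1(b). The result is a member of $\mathcal F_n$ that is at least $(1-n^{-2})f_1$ on $D_n$. For large $n$, it follows that

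$$W_1,\dots,W_n\in D_n\quad\Longrightarrow\quad\sum_t\log(\hat f_n/f_1)(W_t)\ge-2.\tag{13}$$

Fix $\gamma$ with $2-6\sigma<\gamma<2-8b$.

**Proof of Theorem 4.** Choose $m$ so that $\delta^\gamma=w$, and take $Q$ from Proposition 1. For small $w$ we have $\|Q-f_0\|_1\le w$ and $f_1/2\le Q\le2f_0$. By (13) and Lemma 2 with $M=1$ and $\eta=C\epsilon\delta^2$, we have $\|\hat f_n-f_1\|_1\le C\epsilon^{1/2}\delta$ with probability tending to one. Lemma 4 and (2) then give

$$\|\hat f_n-f_0\|_1\ge c\delta/\sqrt m\ge w^{1/(2-6\sigma)}.\qquad∎$$

### A.4 Construction of the Time Series

**Proof of Theorem 2.** We build a series with bursts at levels $\ell=1,2,\dots$, where level $\ell$ is tuned to a sample size $n_\ell$.

**Step 1: parameters.** Put $L_\ell=\lfloor n_\ell^{1/(\zeta+1)}\rfloor$ and $w_\ell=L_\ell/n_\ell\le L_\ell^{-\zeta}$. Apply Proposition 1 with $m=m_\ell$ chosen so that $\delta_\ell^\gamma=w_\ell$, and put $\nu_\ell=Q_\ell-f_0$.

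For a symmetric integrable function $P$ on $\mathbb R^2$ with marginal $P_1$, define

$$P^\sharp(y,x)=P_1(y)\phi(x)+\phi(y)P_1(x).$$

Set $h_\ell=\nu_\ell$ for the external feature and $h_\ell=8\nu_\ell-4\nu_\ell^\sharp$ for the lagged feature. In both cases $h_\ell$ is symmetric and integrates to zero. For large $n_\ell$, it satisfies $|h_\ell|\le C\epsilon_\ell f_0$ and $\|h_\ell\|_1\le w_\ell$. We can therefore define densities

$$\bar P_\ell=\frac{|h_\ell|+(w_\ell-\|h_\ell\|_1)f_0}{w_\ell},\qquad P_\ell^\pm=\bar P_\ell\pm\frac{h_\ell}{w_\ell}.$$

Let $\pi_\ell=\prod_{j>\ell}(1-w_j)$. Take $n_1$ large and let $n_\ell$ grow fast enough that

$$\sum_\ell w_\ell\bar P_\ell\le\frac{f_0}2,\qquad\pi_\ell^{-1}\le1+n_\ell^{-2},\qquad L_\ell+5\le\log n_{\ell+1},\qquad L_{\ell+1}^\zeta\ge2L_\ell^\zeta.$$

Since $\sum_{\ell\ge1}\pi_\ell w_\ell=1-\pi_0$, the function $P^{(0)}=(f_0-\sum_\ell\pi_\ell w_\ell\bar P_\ell)/\pi_0$ is a density.

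**Step 2: the series.** Independently for each $t\in\mathbb Z$ and each $\ell$, start a burst of level $\ell$ with probability $p_\ell$, where $(1-p_\ell)^{L_\ell}=1-w_\ell$. The burst covers the times $t,\dots,t+L_\ell-1$ and carries an independent fair sign. Almost surely each time is covered by finitely many bursts.

Given the bursts, draw $U_t\in\mathbb R^2$ independently, using one uniform variable for each $t$. If no burst covers $t$, use the density $P^{(0)}$. Otherwise take the most recent burst of the highest level $\ell$ covering $t$, and use $P_\ell^+$ or $P_\ell^-$ according to its sign. The sequence $(U_t)$ is stationary with density $f_0$. For the external feature, put $W_t=U_t$.

For the lagged feature, toss an independent fair coin at each time. Call $t$ marked if the coins at $t-2,t-1,t$ read $0,0,1$. Each time is marked with probability $1/8$, and marked times are at least three apart. At a marked time put $(Y_t,Y_{t-1})=U_t$. Let all remaining $Y_t$ be independent standard normal, and put $W_t=(Y_t,Y_{t-1})$.

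Suppose that $U_{t-1}$, $U_t$ and $U_{t+1}$ each have the symmetric density $P$. Considering which of these three times, if any, is marked shows that $W_t$ has density

$$\Lambda P=\tfrac58f_0+\tfrac18(P+P^\sharp).$$

The map $\Lambda$ is affine and monotone, and $\Lambda f_0=f_0$. Since $h_\ell^\sharp=4\nu_\ell^\sharp$, we also have $\Lambda(f_0+h_\ell)=Q_\ell$. For the external feature the same identities hold with $\Lambda$ the identity map. Assumption 1 holds in both cases.

**Step 3: mixing.** The past $(W_t)_{t\le0}$ depends only on the random inputs attached to times up to $1$. Replace those inputs by an independent copy. For $j\ge5$, the new future $(W_t)_{t\ge j}$ has the original law and is independent of the original past. It equals the original future unless, in one of the two copies, a burst started by time $1$ covers time $j-1$. Hence

$$\beta(j)\le2\sum_{\ell:\,L_\ell\ge j-1}w_\ell\le4(j-1)^{-\zeta},$$

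and Assumption 2 holds.

**Step 4: a sample with one burst.** Fix a large $\ell$ and write $n=n_\ell$. Let $\mathcal E$ be the event that exactly one burst of level at least $\ell$ meets $[0,n+1]$, and that this burst has level $\ell$, has positive sign, and lies in $[2,n-1]$. We have $np_\ell\to1$, $L_\ell/n\to0$ and $n(1-\pi_\ell)\to0$, so

$$\mathbb P(\mathcal E)\to\frac1{2e}>\frac16.$$

Let $P^{(\ell)}$ be the density of $U_t$ given that no burst of level above $\ell$ covers $t$. Then

$$P^{(\ell)}=(1-w_\ell)P^{(\ell-1)}+w_\ell\bar P_\ell\le f_0/\pi_\ell.$$

Condition on any configuration in $\mathcal E$ of the bursts of level at least $\ell$. Over each of the ranges $[0,n-1]$, $[1,n]$ and $[2,n+1]$, the average density of $U_t$ is

$$(1-w_\ell)P^{(\ell-1)}+w_\ell P_\ell^+=P^{(\ell)}+h_\ell.$$

The average density of $W_1,\dots,W_n$ is therefore

$$\Lambda(P^{(\ell)}+h_\ell)\le Q_\ell+n^{-2}f_0\le(1+2n^{-2})Q_\ell.$$

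Under this conditioning, $W_t$ depends only on independent inputs attached to the times $t-L_{\ell-1}-3,\dots,t+1$. Each residue class modulo $M=L_{\ell-1}+5\le\log n$ thus consists of independent variables.

**Step 5: conclusion.** We have $\delta_\ell\asymp n^{-\zeta/\{\gamma(\zeta+1)\}}$, and

$$\frac\zeta{\gamma(\zeta+1)}<\kappa\le\frac12.$$

Since $\epsilon_\ell=n^{-o(1)}$, it follows that $M(\log n)^3/n=o(\epsilon_\ell\delta_\ell^2)$.

Apply Lemma 2 conditionally, with $\eta=C\epsilon_\ell\delta_\ell^2$, and use (13). Unconditionally, the data leave $D_n$ with probability at most $1/n$. With probability at least $\mathbb P(\mathcal E)-2/n\ge1/6$, we therefore have

$$\|\hat f_n-f_1\|_1\le C\epsilon_\ell^{1/2}\delta_\ell,$$

where $f_1$ is the density of Proposition 1 at $m=m_\ell$. Because $n^\kappa\delta_\ell/\sqrt{m_\ell}\to\infty$, Lemma 4 gives (3) for all large $\ell$. ∎

**Proof of Corollary 1.** Here $\mathcal F_n=\mathcal M$ whatever the value of $\overline\lambda$. By Theorem 1, every $\kappa'<\zeta/(2\zeta+2)$ is attained.

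If $\kappa'>\zeta/(2\zeta+2)$, choose $\sigma$ in Theorem 2 so small that $\kappa<\kappa'$, and multiply the resulting series by $1/\sigma$. This makes $\underline\lambda=1$ and leaves the mixing coefficients and coverage errors unchanged. By (3), the error is not $O_p(n^{-\kappa'})$. ∎
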